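\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\gU}{\mathcal U}
\newcommand{\gV}{\mathcal V}
\newcommand{\sU}{\mathsf U}
\newcommand{\sR}{\mathsf R}
\newcommand{\lL}{\lesssim_\Lambda}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Computational Threshold for Representation Learning with Blockwise Missingness and Signal Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

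\begin{document}
\maketitle

\begin{abstract}
Methods that learn a common representation from data with missing blocks usually require every source to carry a strong signal in every latent direction. We ask how much of this local signal is needed. Our model is an $n\times p$ matrix of rank $r$ in Gaussian noise of known level $\tau$. We assume that the observed blocks determine the matrix stably, and that $n$ and the global signal-to-noise ratio exceed a fixed polynomial in the rank, the number of blocks and the stability constant. Statistically, no local signal is then needed: a least squares estimator attains, with leading constant one, the error of an oracle that knows the feature embeddings. We propose Series--Parallel PCA, which attains the same error in polynomial time for any pattern, provided that all but three of the incomplete subject groups have an $r$th singular value exceeding $\tau n^{1/4}$ by such a polynomial factor. The analogous condition on feature blocks also suffices. Unless $\mathrm{NP}=\mathrm{RP}$, both the exponent $1/4$ and the number three are optimal. With only four missing blocks, local signals just below the threshold, and a rank growing as an arbitrarily small power of $n$, no polynomial-time estimator is even uniformly consistent.
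\end{abstract}

\section{Introduction}\label{sec:intro}

Large datasets are often assembled from sources that measure different, overlapping sets of features \citep{CCZ,ZCL,ZT}. Two difficulties then arise together. The first is \emph{blockwise missingness}: whole feature blocks are unobserved for whole groups of subjects. The second is \emph{signal heterogeneity}: a latent factor may be strong in one group or block and nearly absent from another. In single-cell studies, for instance, each protocol omits some modalities, each batch lacks some cell types, and each modality is blind to some biological programs.

\citet{LTT} drew attention to this combination and proposed Anchor Projected PCA (APPCA) to recover globally aligned subject embeddings. They showed that the signal strength within a group can be removed from the leading term of the error. It remains in their assumptions, however. Each group, taken alone, must show all $r$ factors above the noise level $\tau(\sqrt n+\sqrt p)$. This excludes the plainest form of heterogeneity, in which a factor is absent from a group. It is therefore natural to ask whether the representation can be learned whenever the sources determine it \emph{jointly}, whatever the signal in each one.

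In this paper, we answer this question for Gaussian noise and for globally strong signals that the observed blocks determine stably. The answer has three parts.

First, local signal is statistically unnecessary. A least squares estimator matches the error of an oracle that knows the feature embeddings, even if every group and every feature block is rank deficient (Theorem~\ref{thm:ls}).

Second, a small amount of local signal makes the oracle error attainable in polynomial time. Call a group \emph{faint} if it misses some block and its $r$th singular value is below $\tau n^{1/4}$, up to a polynomial factor in the rank, the number of blocks and the stability constant. Define faint feature blocks likewise, with $\tau p^{1/4}$. Our method, \emph{Series--Parallel PCA} (SPPCA), succeeds whenever at most three groups are faint or at most three feature blocks are faint (Theorem~\ref{thm:sp}). It requires neither a shared anchor block nor a chain of full-rank overlaps.

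Third, this is the limit of efficient computation unless $\mathrm{NP}=\mathrm{RP}$. If four groups and four feature blocks may be faint and the rank may grow as a small power of $n$, then every polynomial-time estimator has constant relative error in the worst case (Theorem~\ref{thm:hard}). This holds for a fixed pattern in which only four blocks are missing. Blockwise missingness and signal heterogeneity thus create a statistical--computational gap in PCA, with no sparsity involved.

Section~\ref{sec:setup} sets up the problem and explains the roles of three and four. Section~\ref{sec:method} describes the estimators, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Material, which follows the references.

\subsection{Related Work}

\noindent\textbf{Integration under Blockwise Missingness.}
The methods closest to ours embed each source separately and then align the embeddings, either sequentially or along a tree \citep{ZCL,ZCA,ZT,LTT}, or by global synchronization \citep{ZDK}. They rely on sources of full rank. Our compression step follows the projection idea of \citet{LTT}, and intersecting local subspaces goes back at least to \citet{Jacobs}. The scale $n^{1/4}$ is the known threshold for estimating the short singular vectors of one tall matrix \citep{CZ}. We show that it becomes a purely computational threshold once several such matrices must be integrated.

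\noindent\textbf{Computational Lower Bounds.}
Matrix completion is hard in the worst case \citep{Peeters,GG,HMRW,CH}. In those reductions the observation pattern encodes the instance and has an unbounded number of distinct rows. For patterns with few distinct rows and columns, \citet{RSW} give an approximation algorithm whose running time is exponential in a power of the rank. In our lower bound the pattern is fixed, the completion is unique and stable, and the noise is Gaussian. \citet{ZDK} prove low-degree lower bounds for rank-one detection in data integration, and \citet{Even} and \citet{VPHK} give evidence of gaps under other missingness models. Gaps in spiked models usually rest on average-case conjectures \citep{BR}. Like the sparse regression bound of \citet{ZWJ}, ours rests on a worst-case assumption.

\subsection{Notation}

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$th largest singular value, taken to be zero beyond the rank. The orthogonal projector onto a subspace $S$ is $P_S$, the pseudoinverse of $F$ is $F^+$, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The letters $c,C$ denote positive constants that may change from line to line and are universal unless stated otherwise. For $A$ of rank $r$, let $\T(A)=\{LA+AR\}$, with $L,R$ ranging over square matrices, be the tangent space at $A$ to the matrices of rank $r$.

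\section{Problem Setup}\label{sec:setup}

We consider the model
\begin{equation}\label{eq:model}
X=A+E,\qquad A=\Theta\Phi^\top,\qquad \Theta\in\R^{n\times r},\quad\Phi\in\R^{p\times r},
\end{equation}
where $E$ has independent $N(0,\tau^2)$ entries and $r,\tau$ are known. We normalize so that $\Theta^\top\Theta=nI$ and $\|A\|\le1$. The usual strong factor scaling is then $\tau\asymp(np)^{-1/2}$.

\noindent\textbf{(1) Blockwise Missingness.}
The subjects are partitioned into groups $\gU_1,\dots,\gU_G$ of sizes $n_g$, and the features into blocks $\gV_1,\dots,\gV_B$ of sizes $p_b$. We observe $X$ on a union $\Omega$ of rectangles $\gU_g\times\gV_b$, and write $\|Z\|_\Omega^2=\sum_{(i,j)\in\Omega}Z_{ij}^2$. Let $\gV_{(g)}$ be the features observed in group $g$, and $\gU_{(b)}$ the subjects who observe block $b$. A group or feature block is \emph{incomplete} if it has a missing entry.

\noindent\textbf{(2) Signal Heterogeneity.}
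The \emph{local signals} are
\[
\lambda_g=\sigma_r(A_{\gU_g,\gV_{(g)}}),\qquad \lambda_b'=\sigma_r(A_{\gU_{(b)},\gV_b}).
\]
They may be zero. Our standing assumption concerns only the sources taken together.

\begin{definition}\label{def:stable}
A matrix $A$ of rank $r$ is \emph{$\kappa$-stable} if $\kappa^{-1}\le\sigma_r(A)\le\|A\|\le1$ and
\[
\|A'-A\|_F\le\kappa\|A'-A\|_\Omega\quad\text{whenever }\rank A'\le r\text{ and }\|A'\|\le2.
\]
\end{definition}

This is a quantitative form of identifiability, similar to restricted strong convexity \citep{NW} but imposed only at the true signal.

As in \citet{LTT}, the loss is $\|\Delta\widehat\Theta\|_F=\min_{M\in\R^{r\times r}}\|\widehat\Theta M-\Theta\|_F$. Our benchmark is an oracle that knows $\Phi$ and regresses each subject on it. Its root mean squared error is
\begin{equation}\label{eq:oracle}
\mathcal E_*=\tau\Big(\sum_{g=1}^G n_g\tr\big[(\Phi_{\gV_{(g)}}^\top\Phi_{\gV_{(g)}})^{-1}\big]\Big)^{1/2}.
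\end{equation}
The oracle pays nothing for alignment.

\subsection{A Motivating Case Study}

Suppose there is no noise and we seek the row space $S$ of $A$. Group $g$ reveals one subspace, spanned by its observed rows together with its missing coordinate axes. If the group has rank $r$, this subspace contains $S$, which is a linear constraint. If the group is rank deficient, we learn only that $S$ meets this subspace in a sufficiently large intersection.

\noindent\textbf{Three Deficient Groups.}
Three subspaces generate at most 28 subspaces under sums and intersections \citep{Dedekind}. Our analysis shows, in a form that tolerates noise, that stability places $S$ on a short list of this kind. One can therefore try every candidate.

\noindent\textbf{Four Deficient Groups.}
Completing the diagonal of a $4\times4$ matrix to rank two amounts to finding a line that meets four given lines in space. This classical problem generically has two complex solutions. A direct sum of $m$ such problems has exponentially many candidate solutions, yet after reordering it still has only four missing blocks. Our lower bound encodes a Boolean circuit in the choice among these candidates.

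\subsection{Overview of the Main Result}

Take $n=p$, $\tau=1/n$ and a fixed pattern. Following \citet{LTT}, describe the heterogeneity by two exponents:
\begin{equation}\label{eq:ab}
\sigma_r^2(\Theta_{\gU_g})\ge n^\alpha\ \text{ for all }g,\qquad \sigma_r^2(\Phi_{\gV_b}/\tau)\ge n^\beta\ \text{ for all }b.
\end{equation}
Homogeneous signals have $\alpha=\beta=1$ up to constants. The guarantees for APPCA need $\alpha\ge0$.

\begin{theorem*}[Informal]
Let $A$ be $\kappa$-stable, with $r$ and $\kappa$ at most a small power of $n$. The oracle error is attainable for all $\alpha$ and $\beta$. It is attainable in polynomial time if $\max(\alpha,\beta)>-1/2$. If $\max(\alpha,\beta)<-1/2$, then for a pattern with four missing blocks no polynomial-time estimator is uniformly consistent, unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem*}

In this regime, heterogeneity across subjects alone, or across features alone, is harmless however severe it is. The gap appears only when both are present.

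\section{Methodology}\label{sec:method}

We first reduce the data to a small core matrix and then complete the core. The procedures take a parameter $\Lambda\ge2\kappa rGB$. Missing entries of data matrices are set to zero throughout.

\subsection{Reduction to a Core Matrix}

\begin{algo}[Compress, Complete and Regress]\label{alg:main}\
\begin{description}
\item[Stage 1: Compression.] Draw an independent copy $E_0$ of $E$, and put $X'=X+\Lambda E_0$ and $X''=X-\Lambda^{-1}E_0$ on $\Omega$. Let $\hat U_g$ hold the top $\min(r,n_g)$ left singular vectors of $X'_{\gU_g,\gV_{(g)}}$, and $\hat V_b$ the top $\min(r,p_b)$ right singular vectors of $X'_{\gU_{(b)},\gV_b}$. With $\hat U=\diag(\hat U_g)$ and $\hat V=\diag(\hat V_b)$, form the core $Y=\hat U^\top X''\hat V$. It has $d\le rB$ columns and the same block pattern as $X$, which we again call $\Omega$. Put $Z_g=X''_{\gU_g,\cdot}\hat V$, and let $P_g$ be the projector onto the coordinates of $\R^d$ that group $g$ misses.
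\item[Stage 2: Completion.] Compute an estimate $\hat H$ of $H=\hat U^\top A\hat V$, by \eqref{eq:ls} or by Algorithm~\ref{alg:sp}.
\item[Stage 3: Regression.] Let $\hat Q$ hold the top $r$ right singular vectors of $\hat H$. Return $\widehat\Theta$ with $\widehat\Theta_{\gU_g}=Z_g\big([(I-P_g)\hat Q]^+\big)^\top$.
\end{description}
\end{algo}

The split in Stage 1 is Gaussian data fission \citep{LDWR}. It makes $X'$ and $X''$ independent while adding almost no noise to $X''$. If computation is unrestricted, Stage 2 can use
\begin{equation}\label{eq:ls}
\hat H\in\arg\min\{\|Y-H'\|_\Omega:\ \rank H'\le r,\ \|H'\|\le2\}.
\end{equation}

\subsection{Completing the Core: Series--Parallel PCA}

Sums and intersections of noisy subspaces are unstable, and heterogeneous signals need not have spectral gaps at which to truncate. We therefore replace subspaces by covariance matrices, and intersections by the \emph{parallel sum} of \citet{AD}. For positive semidefinite $\Sigma,\Sigma'$, it is given by
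\begin{equation}\label{eq:par}
\|x\|^2_{\Sigma:\Sigma'}=\min_{y+z=x}\big\{\|y\|_\Sigma^2+\|z\|_{\Sigma'}^2\big\}.
\end{equation}
For positive definite matrices, $\Sigma:\Sigma'=(\Sigma^{-1}+\Sigma'^{-1})^{-1}$. A \emph{two-level expression} in three arguments is a sum of parallel sums, or a parallel sum of sums, taken over distinct nonempty subsets of the arguments. An example is $(\Sigma_1:\Sigma_2)+(\Sigma_1:\Sigma_3)$. There are fewer than $2^8$ of them. The \emph{dual} $\pi^*$ of an expression $\pi$ exchanges the two operations.

\begin{algo}[Series--Parallel PCA]\label{alg:sp}
Put $\eta=\Lambda^{-C_0/2}$, with $C_0$ as in Section~\ref{sec:theory}.
\begin{enumerate}
\item Let $Y_g$ be the $g$th row block of $Y$. Put $\Sigma_0=\sum_{g\text{ complete}}Y_g^\top Y_g+\eta^2I$. For each incomplete $g$, let $\hat P_g$ project onto the top $r$ right singular vectors of $Z_g$, and put
\[
\Sigma_g=Y_g^\top Y_g+P_g+\eta^2I,\qquad \Sigma_g'=\hat P_g+P_g+\eta^2I.
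\]
\item For each set $\mathcal F$ of at most three incomplete groups, let $\Psi_1,\Psi_2,\Psi_3$ be the matrices $\Sigma_g$, $g\in\mathcal F$, padded with copies of $I$. Put
\[
\Sigma_\star=(G+1)\Big(I+\sum_{g\notin\mathcal F,\ g\text{ incomplete}}\Sigma_g'^{-1}\Big)^{-1},\qquad
\tilde\Sigma_i=(\Psi_i+\Sigma_0):(\Sigma_\star+\Sigma_0).
\]
List $\Sigma_0$, $\Sigma_\star+\Sigma_0$, and all two-level expressions in $\tilde\Sigma_1,\tilde\Sigma_2,\tilde\Sigma_3$.
\item For each listed matrix, fit the observed part of every row of $Y$ by least squares within its top-$r$ eigenspace. Call the fitted matrix $H^{(0)}$. For $\lceil\log_2(1/\tau)\rceil$ steps, let $H^{(k+1)}$ be the best rank-$r$ approximation of a minimizer of $\|Y-Z\|_\Omega$ over $Z\in\T(H^{(k)})$. Discard the run if the rank drops below $r$.
\item Repeat Steps 1--3 with subjects and features exchanged. Among all final iterates of operator norm at most $2$, return the one closest to $Y$ in $\|\cdot\|_\Omega$, or zero if there is none.
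\end{enumerate}
\end{algo}

The set $\mathcal F$ is a guess at the faint groups, so they need not be known. Step 3 is a Gauss--Newton iteration \citep[see][]{ZN}. The whole procedure uses $O((G^3+B^3)(G+B+\log(1/\tau)))$ matrix decompositions and least squares fits of polynomial size.

\section{Theoretical Results}\label{sec:theory}

\subsection{Estimation Error Bounds for Algorithms~\ref{alg:main} and~\ref{alg:sp}}

Let $C_0$ be a sufficiently large universal constant. Both upper bounds assume that
\begin{equation}\label{eq:cond}
A\text{ is }\kappa\text{-stable},\qquad\Lambda\ge2\kappa rGB,\qquad n\ge\Lambda^{C_0},\qquad\tau(\sqrt n+\sqrt p)\le\Lambda^{-C_0}.
\end{equation}
The last inequality is the usual condition for PCA on the \emph{whole} matrix, with a polynomial margin.

\begin{theorem}\label{thm:ls}
Assume \eqref{eq:model} and \eqref{eq:cond}. With probability at least $1-\Lambda^{-1}$, Algorithm~\ref{alg:main} with the least squares core \eqref{eq:ls} satisfies
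\begin{equation}\label{eq:main}
\|\Delta\widehat\Theta\|_F\le(1+\Lambda^{-1})\,\mathcal E_*.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sp}
Assume \eqref{eq:model} and \eqref{eq:cond}. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(i)] $\lambda_g\ge\Lambda^{C_0}\tau n_g^{1/4}$ for all but at most three incomplete groups $g$;
\item[(ii)] $\lambda_b'\ge\Lambda^{C_0}\tau p_b^{1/4}$ for all but at most three incomplete feature blocks $b$.
\end{enumerate}
Then Algorithm~\ref{alg:main}, with the core computed by Algorithm~\ref{alg:sp}, satisfies \eqref{eq:main} with probability at least $1-\Lambda^{-1}$.
\end{theorem}

Both theorems are proved in Supplementary Material~\ref{app:upper}. When $\min(G,B)\le3$, or when at most three blocks are missing, Theorem~\ref{thm:sp} imposes no local condition at all.

\begin{remark}[Comparison with APPCA]
\citet{LTT} require $\lambda_g\ge Cr\tau(\sqrt{n_g}+|\gV_{(g)}|^{1/2})$ for every group, together with full-rank anchors and overlaps. Their bound for general patterns is multiplied by an amplification factor at each link of a chain. Theorem~\ref{thm:sp} lowers the exponent from $1/2$ to $1/4$, exempts three incomplete groups, and has no anchor condition or amplification factor. On the other hand, their results allow sub-Gaussian noise and signals whose stability constant is too large for \eqref{eq:cond}. Neither set of assumptions contains the other.
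\end{remark}

\subsection{A Matching Computational Lower Bound}

Fix $G,B\ge4$. In the \emph{four-block pattern}, the groups have equal sizes, the feature blocks have equal sizes, and everything is observed except $\gU_g\times\gV_g$ for $g=1,2,3,4$. A \emph{polynomial-time estimator} is a randomized polynomial-time algorithm that receives the model parameters and the observed entries, rounded to polynomially many bits.

\begin{theorem}\label{thm:hard}
Consider the four-block pattern. Let $n,p$ and the rational number $\tau$ be functions of $r$, computable in time polynomial in $r$. Suppose that $n$, $p$ and $1/\tau$ are polynomially bounded, that $n,p\ge r^2$, and that $\tau(\sqrt n+\sqrt p)\le r^{-7}$. There is a constant $c_*>0$, depending only on $G$ and $B$, with the following property. Let $\mathcal H_r$ be the set of $r^3$-stable matrices $A$ of rank $r$ such that $\sigma_r(A)\ge c_*$ and
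\begin{equation}\label{eq:weak}
\min_g\lambda_g\ge c_*\tau(n/r)^{1/4},\qquad\min_b\lambda_b'\ge c_*\tau(p/r)^{1/4}.
\end{equation}
If some polynomial-time estimator satisfies
\[
\inf_{A\in\mathcal H_r}\mathbb P_A\big(\|\Delta\widehat\Theta\|_F\le c_*\|\Theta\|_F\big)\ge2/3
\]
under \eqref{eq:model} for all large $r$, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The proof, in Supplementary Material~\ref{app:lower}, has two parts. We first build a stable matrix with zero local signals. Its observed blocks can be computed from a circuit, and its column space reveals the circuit's unique satisfying input. We then add local signals of size \eqref{eq:weak}. These depend on the satisfying input, so the reduction cannot compute them. They are too weak to change the law of the data appreciably, so it does not need to.

Theorems~\ref{thm:sp} and~\ref{thm:hard} match up to a polynomial in $r$, and $r$ may be an arbitrarily small power of $n$. This gives the precise form of the informal theorem.

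\begin{corollary}\label{cor}
Let $p=n\to\infty$ and $\tau=1/n$, and fix $G,B,\alpha,\beta$. Consider the $n^\varepsilon$-stable matrices of rank $r\le n^\varepsilon$ that satisfy \eqref{eq:ab}. For every sufficiently small $\varepsilon>0$ the following hold.
\begin{enumerate}
\item[(a)] For every pattern, some estimator satisfies $\|\Delta\widehat\Theta\|_F\le(1+o(1))\mathcal E_*$ with probability $1-o(1)$, uniformly over the class. Moreover, $\mathcal E_*\le n^{-1/2+2\varepsilon}\|\Theta\|_F$.
\item[(b)] If $\max(\alpha,\beta)>-1/2$, a polynomial-time estimator does so.
\item[(c)] If $\max(\alpha,\beta)<-1/2$, $G,B\ge4$ and $\mathrm{NP}\ne\mathrm{RP}$, then for the four-block pattern no polynomial-time estimator has $\|\Delta\widehat\Theta\|_F/\|\Theta\|_F\to0$ in probability uniformly over the class.
\end{enumerate}
\end{corollary}

\subsection{A Dimension-Free Inequality for Three Sources}

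The main tool behind Theorem~\ref{thm:sp} is a matrix inequality. In the application, $\sU_i$ records the latent directions present in source $i$, and $\sR_i$ records the departures from the true row space that source $i$ can see. Call a finite family of pairs $(\sU_i,\sR_i)$ \emph{$\gamma$-rigid}, for $0<\gamma\le1$, if
\[
0\preceq\sU_i\preceq I,\qquad0\preceq\sR_i\preceq I,\qquad\sum_i\sU_i\otimes\sR_i\succeq\gamma I.
\]

\begin{proposition}\label{prop:three}
For every $\gamma$-rigid family of three pairs, there is a two-level expression $\pi$ with
\[
\pi(\sU_1,\sU_2,\sU_3)\succeq c\gamma^4I\qquad\text{and}\qquad\pi^*(\sR_1,\sR_2,\sR_3)\succeq c\gamma^4I.
\]
\end{proposition}

Rigidity is a local statement: the Fisher information at the truth is bounded below. Proposition~\ref{prop:three} turns it into a global reconstruction formula drawn from a finite list. Its proof is in Supplementary Material~\ref{app:three}.

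\section{Discussion}\label{sec:disc}

For stable, globally strong signals in Gaussian noise, conditions on the signal within each source serve only a computational purpose. Without them the oracle error is still attainable, but not in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. For study design, the results show that it is enough to give every incomplete group a trace of every factor, at a level far below what that group would need on its own.

Three questions remain. Our lower bound is a worst-case statement with growing rank, and it says nothing about generic signals. We have not optimized $C_0$, so the theory identifies exponents and does not give practical sample sizes. Finally, we have not classified which individual patterns with four or more incomplete groups are hard.

\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:curv}
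Let $A$ have rank $r$ and $\sigma_r(A)\ge1/\kappa$. If $A_1,A_2$ have rank at most $r$ and $\|A_i-A\|\le\delta\le1/(2\kappa)$, then $A_1-A_2$ is within Frobenius distance $6\kappa\delta\|A_1-A_2\|_F$ of $\T(A)$.
\end{lemma}

\begin{proof}
In the singular bases of $A$, write $A_i=\left(\begin{smallmatrix}a_i&b_i\\c_i&d_i\end{smallmatrix}\right)$ with $a_i\in\R^{r\times r}$. Then $\|a_i^{-1}\|\le2\kappa$ and $\|b_i\|,\|c_i\|\le\delta$, and the rank constraint gives $d_i=c_ia_i^{-1}b_i$. The distance in question is the Frobenius norm of
\[
d_1-d_2=(c_1-c_2)a_1^{-1}b_1+c_2a_1^{-1}(a_2-a_1)a_2^{-1}b_1+c_2a_2^{-1}(b_1-b_2).
\]
Each term has norm at most $2\kappa\delta\|A_1-A_2\|_F$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $A$ be $\kappa$-stable.
\begin{enumerate}
\item[(a)] $\|Z\|_F\le\kappa\|Z\|_\Omega$ for $Z\in\T(A)$. In particular, $\|x\|\le\kappa\|x_{\gV_{(g)}}\|$ for every $g$ and every $x$ in the row space of $A$, and similarly for the column space.
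\item[(b)] If $A_1,A_2$ have rank at most $r$ and $\|A_i-A\|\le1/(24\kappa^2)$, then $\|A_1-A_2\|_F\le2\kappa\|A_1-A_2\|_\Omega$.
\item[(c)] If $\rank\tilde A\le r$, $\|\tilde A\|\le1$ and $\|\tilde A-A\|_F\le1/(120\kappa^3)$, then $\tilde A$ is $2\kappa$-stable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Definition~\ref{def:stable} to $(I+hL)A(I+hR)$ and let $h\to0$. Then take $Z=e_ix^\top$ with $i\in\gU_g$.

(b) By Lemma~\ref{lem:curv}, $Z=A_1-A_2$ is within $t=\|Z\|_F/(4\kappa)$ of $\T(A)$. By (a), $\|Z\|_\Omega\ge(\|Z\|_F-t)/\kappa-t\ge\|Z\|_F/(2\kappa)$.

(c) Put $t=\|\tilde A-A\|_F$. Clearly $\sigma_r(\tilde A)\ge1/(2\kappa)$. For $A'$ as in Definition~\ref{def:stable}, the triangle inequality gives $\|A'-\tilde A\|_F\le2\kappa t+\kappa\|A'-\tilde A\|_\Omega$. This suffices if $\|A'-\tilde A\|_F\ge4\kappa t$. Otherwise both matrices are within $5\kappa t$ of $A$, and (b) applies.
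\end{proof}

\begin{lemma}\label{lem:eig}
Let $\Sigma\succeq0$ have $\sigma_r(\Sigma)>0$ and top $r$ eigenvectors $\hat Q$. Then $\|W^\top\hat Q\|^2\le\|W^\top\Sigma W\|/\sigma_r(\Sigma)$ for every $W$.
\end{lemma}

\begin{proof}
Use $\Sigma\succeq\sigma_r(\Sigma)\hat Q\hat Q^\top$.
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

By \eqref{eq:par}, the parallel sum is monotone in each argument, and the parallel sum of $k$ copies of $\Sigma$ is $\Sigma/k$.

Call an index set $J$ \emph{$\sU$-full} if $\sum_{i\in J}\sU_i\succeq(\gamma/2)I$, and define \emph{$\sR$-full} likewise. In any $\gamma$-rigid family,
\begin{equation}\label{eq:split}
\text{for every }J,\text{ either }J\text{ is }\sU\text{-full or }J^c\text{ is }\sR\text{-full}.
\end{equation}
Otherwise there are unit vectors $x,y$ with $\sum_J\|x\|_{\sU_i}^2<\gamma/2$ and $\sum_{J^c}\|y\|_{\sR_i}^2<\gamma/2$, and $x\otimes y$ violates rigidity. Note also that the proposition is symmetric in $\sU$ and $\sR$, since the dual of a two-level expression is another one.

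\medskip\noindent\textbf{Case 1: some singleton is full.}
By symmetry, assume that $J=\{i:\{i\}\text{ is }\sU\text{-full}\}$ is nonempty. If $J$ is $\sR$-full, let $\pi$ be the parallel sum over $J$. Then $\pi(\sU)\succeq(\gamma/6)I$ and $\pi^*(\sR)\succeq(\gamma/2)I$.

Otherwise $J^c$ is $\sU$-full by \eqref{eq:split}, so it is neither empty nor a singleton. We may thus take $J=\{1\}$. By \eqref{eq:split}, $\{1,2\}$ and $\{1,3\}$ are $\sR$-full. Let $\pi(\sU)=(\sU_1:\sU_2)+(\sU_1:\sU_3)$. Both $\sU_1$ and $\sU_i$ dominate $(\gamma/2)\sU_i$, so
\[
\pi(\sU)\succeq\tfrac\gamma4(\sU_2+\sU_3)\succeq\tfrac{\gamma^2}8I,\qquad
\pi^*(\sR)=(\sR_1+\sR_2):(\sR_1+\sR_3)\succeq\tfrac\gamma4I.
\]

\noindent\textbf{Case 2: no singleton is full.}
By \eqref{eq:split}, every pair is both $\sU$-full and $\sR$-full. Define
\[
\mu(\sU)=\min\Big\{\sum_i\|k_i\|_{\sU_i}^2:\ k_1+k_2+k_3=0,\ \sum_i\|k_i\|^2=1\Big\}\le1,
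\]
and put $\nu=\max\{\mu(\sU),\mu(\sR)\}$. We claim that $\nu\ge c\gamma^3$, and may assume $\nu\le\gamma/96$.

Let $(k_i)$ and $(l_i)$ attain $\mu(\sU)$ and $\mu(\sR)$. In each triple the longest vector has squared norm at least $1/3$, and the second longest is at least half as long. After relabeling, therefore, $\|k_1\|^2\ge1/12$ and $\|l_2\|^2\ge1/12$. Put
\[
f=k_1\otimes l_2-k_2\otimes l_1=k_2\otimes l_3-k_3\otimes l_2.
\]
These two forms give $\|f\|_{\sU_i\otimes\sR_i}\le2\sqrt\nu$ for each $i$. Rigidity then gives $\gamma\|f\|^2\le12\nu$. Since $\{1,2\}$ is full in both senses, $\|k_1\|_{\sU_2}^2$ and $\|l_2\|_{\sR_1}^2$ are at least $\gamma/24-\nu$. Hence
\[
\|f\|\ge\|f\|_{\sU_2\otimes\sR_1}\ge\|k_1\|_{\sU_2}\|l_2\|_{\sR_1}-\nu\ge\gamma/48,
\]
which proves the claim.

By symmetry, assume $\mu(\sU)=\nu$, and let $\pi(\sU)=\sum_{i<j}\sU_i:\sU_j$. All pairs are $\sR$-full, so $\pi^*(\sR)\succeq(\gamma/6)I$. Fix a unit vector $x$ and put $q=\|x\|^2_{\pi(\sU)}$. By \eqref{eq:par}, there are decompositions $x=a_{ij}+a_{ji}$ with $\sum_{i\ne j}\|a_{ij}\|_{\sU_i}^2=q$. The triple $(a_{12}-a_{13},\,a_{21},\,-a_{31})$ sums to zero, so $\nu\|a_{21}\|^2\le2q$. Therefore
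\[
\|x\|_{\sU_1}^2\le2\|a_{12}\|_{\sU_1}^2+2\|a_{21}\|^2\le6q/\nu.
\]
The same bound holds for $\sU_2$. Adding the two gives $q\ge\gamma\nu/24\ge c\gamma^4$. \qed

\section{Proofs of Theorems~\ref{thm:ls} and~\ref{thm:sp}}\label{app:upper}

Write $a\lL b$ if $a\le\Lambda^Cb$ for a universal $C$ that does not depend on $C_0$. Since $\Lambda\ge2$, this absorbs constants as well as powers of $\kappa,r,G,B$. We choose $C_0$ last. Then any quantity $\lL\Lambda^{-C_0}$ is at most $\eta=\Lambda^{-C_0/2}$, and any quantity $\lL\eta$ is below any required fixed power of $1/\Lambda$.

Each probabilistic bound below follows from Markov's or Chebyshev's inequality with failure probability $\Lambda^{-5}$. We use at most $3(G+B)+3\le5\Lambda$ such bounds, so they all hold with probability at least $1-\Lambda^{-1}$.

\subsection{Compression}

The noise $E'=E+\Lambda E_0$ satisfies $\|E'\|\lL\tau(\sqrt n+\sqrt p)\le\Lambda^{-C_0}$. The residual of $X'_{\gU_g,\gV_{(g)}}$ after projection onto $\hat U_g$ has norm at most $\|E'\|$. Hence $\|(I-\hat U_g\hat U_g^\top)A_{\gU_g,\gV_{(g)}}\|\le2\|E'\|$, and Lemma~\ref{lem:stable}(a) gives $\|(I-\hat U_g\hat U_g^\top)A_{\gU_g,\cdot}\|\le2\kappa\|E'\|$. The same argument applies to columns, so
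\begin{equation}\label{eq:comp}
\|(I-\hat U\hat U^\top)A\|_F+\|A(I-\hat V\hat V^\top)\|_F\lL\Lambda^{-C_0}.
\end{equation}
By Lemma~\ref{lem:stable}(c), $\hat UH\hat V^\top$ is $2\kappa$-stable. The map $H'\mapsto\hat UH'\hat V^\top$ preserves nonzero singular values and $\|\cdot\|_\Omega$. Thus \emph{$H$ is $2\kappa$-stable}.

For $x$ in the row space of $A$, \eqref{eq:comp} and Lemma~\ref{lem:stable}(a) give $\|(I-\hat V\hat V^\top)x\|\le\eta\|x_{\gV_{(g)}}\|$. With $F=\hat V^\top\Phi$ and $F_g=(I-P_g)F$, it follows that
\begin{equation}\label{eq:F}
F_g^\top F_g\succeq(1-\eta)^2\,\Phi_{\gV_{(g)}}^\top\Phi_{\gV_{(g)}}\succeq(1-\eta)^2\kappa^{-4}n^{-1}I.
\end{equation}

From now on we condition on $X'$. The observed entries of $N_g=Z_g-\Theta_{\gU_g}F_g^\top$ are independent $N(0,\tau''^2)$ variables, where $\tau''^2=\tau^2(1+\Lambda^{-2})$. So are those of $Y-H$. Consequently
\begin{equation}\label{eq:noise}
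\epsilon:=\|Y-H\|_\Omega\lL\tau,\qquad\epsilon\le\eta,\qquad\|N_g\|_F\lL\tau\sqrt n.
\end{equation}

\subsection{Regression and the Proof of Theorem~\ref{thm:ls}}

We show that \eqref{eq:main} follows whenever
\begin{equation}\label{eq:goal}
\rank\hat H\le r,\qquad\|\hat H\|\le2,\qquad\|Y-\hat H\|_\Omega\lL\tau.
\end{equation}
The estimator \eqref{eq:ls} satisfies \eqref{eq:goal} because $H$ is feasible, so this proves Theorem~\ref{thm:ls}.

Stability gives $\|\hat H-H\|_F\lL\tau$. The row space of $H$ is $\col(F)$, and $\|F\|\le\|\Phi\|\le n^{-1/2}$. Hence $\hat F=\hat Q\hat Q^\top F$ satisfies $\|\hat F-F\|\lL\tau n^{-1/2}$. Put $\hat F_g=(I-P_g)\hat F$. By \eqref{eq:F}, this matrix has rank $r$, and
\[
\|F_g^+\|+\|\hat F_g^+\|\lL\sqrt n,\qquad\|\hat F_g^+-F_g^+\|\lL\tau\sqrt n.
\]
Using $\hat F$ in place of $\hat Q$ in Stage 3 multiplies $\widehat\Theta$ by an invertible matrix and leaves the loss unchanged. With this choice,
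\[
\widehat\Theta_{\gU_g}-\Theta_{\gU_g}=N_g(F_g^+)^\top+N_g(\hat F_g^+-F_g^+)^\top+\Theta_{\gU_g}(F_g-\hat F_g)^\top(\hat F_g^+)^\top.
\]
Stack these identities over $g$. The last two terms have Frobenius norm $\lL\tau^2n+\tau\sqrt n$. By \eqref{eq:F}, the norm of the first has root mean square at most $(\tau''/\tau)\mathcal E_*/(1-\eta)$. That norm is a Lipschitz function of standard Gaussian variables with constant $\lL\tau\sqrt n$. By the Gaussian Poincar\'e inequality, it exceeds its mean by $\lL\tau\sqrt n$. Finally, $\|\Phi\|\le n^{-1/2}$ gives $\mathcal E_*\ge\tau n$. For large $C_0$ we conclude that
\[
\frac{\|\Delta\widehat\Theta\|_F}{\mathcal E_*}\le\frac{\sqrt{1+\Lambda^{-2}}}{1-\eta}+\Lambda^C(\tau+n^{-1/2})\le1+\Lambda^{-1}.
\]

\subsection{Proof of Theorem~\ref{thm:sp}}

It suffices to show that one final iterate of Algorithm~\ref{alg:sp} satisfies \eqref{eq:goal}, because the selected iterate then does too. We assume (i). Under (ii) the same argument applies to the transposed run. Let $\mathcal F$ be the set of exceptional groups in (i).

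Let $S$ be the row space of $H$, and let $Q$ and $W$ be orthonormal bases of $S$ and $S^\perp$. Steps 1--4 find a listed matrix whose top-$r$ eigenspace $\hat S$ satisfies
\begin{equation}\label{eq:init}
\|P_{\hat S}-P_S\|\lL\eta.
\end{equation}
This is trivial if $d=r$, so assume $d>r$ in those steps.

\medskip\noindent\textbf{Step 1: stability implies rigidity.}
Let $H_g$ be the $g$th row block of $H$, and put
\[
S_g=S+\col(P_g),\qquad\sU_g=Q^\top H_g^\top H_gQ,\qquad\sR_g=W^\top(I-P_{S_g})W.
\]
Then $\sum_g\sU_g\preceq I$. Each $\sR_g$ is a projector, and $\sR_g=I$ if $g$ is complete. Given $f\in\R^{r\times(d-r)}$, subtract from each row of $HQfW^\top$ the vector of $S$ that minimizes the norm of its observed part. The result $Z$ lies in $\T(H)$, and
\[
\|Z\|_\Omega^2=\sum_g\tr(f^\top\sU_gf\sR_g),\qquad\|Z\|_F\ge\|ZW\|_F=\|HQf\|_F\ge\frac{\|f\|_F}{2\kappa}.
\]
Lemma~\ref{lem:stable}(a) now gives
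\begin{equation}\label{eq:rigid}
\sum_g\sU_g\otimes\sR_g\succeq(2\kappa)^{-4}I.
\end{equation}

\noindent\textbf{Step 2: profiles.}
Say that $\Sigma\succ0$ has \emph{profile} $(\sU,\sR)$, for $\sU,\sR\succeq0$, if
\[
\Sigma\succeq\tfrac13Q\sU Q^\top\qquad\text{and}\qquad(W^\top\Sigma W)^{-1}\succeq\sR/(3\eta^2).
\]
Either entry of a profile may be decreased. If $\Sigma$ and $\Sigma'$ have profiles $(\sU,\sR)$ and $(\sU',\sR')$, then
\begin{equation}\label{eq:rules}
\Sigma+\Sigma'\text{ has profile }(\sU+\sU',\,\sR:\sR'),\qquad\Sigma:\Sigma'\text{ has profile }(\sU:\sU',\,\sR+\sR').
\end{equation}
The first rule holds because the inverse of a sum is the parallel sum of the inverses. The second follows from two consequences of \eqref{eq:par}:
\[
(Q\sU Q^\top):(Q\sU'Q^\top)=Q(\sU:\sU')Q^\top,\qquad W^\top(\Sigma:\Sigma')W\preceq(W^\top\Sigma W):(W^\top\Sigma'W).
\]
By Lemma~\ref{lem:eig}, a matrix with profile $(tI,tI)$ has $\|P_{\hat S}-P_S\|\le3\eta/t$. We thus need a listed matrix with such a profile and $1/t\lL1$.

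\medskip\noindent\textbf{Step 3: profiles of the inputs.}
By \eqref{eq:noise}, $\|(Y_g-H_g)x\|\le\|P_gx\|+\eta\|x\|$ for all $x$. This gives $H_g^\top H_g\preceq3\Sigma_g$. Since $H_gW=0$, it also gives
\[
W^\top\Sigma_gW\preceq3(W^\top P_gW+\eta^2I)\preceq3(I-\sR_g+\eta^2I).
\]
Hence $\Sigma_g$ has profile $(\sU_g,\sR_g)$. In the same way, $\Sigma_0$ has profile $(\sU_0,I)$, where $\sU_0=\sum_{g\text{ complete}}\sU_g$.

Now let $g\notin\mathcal F$ be incomplete, and restrict $Z_g$ to its observed columns. Its mean has row space $(I-P_g)S$ and, by \eqref{eq:F}, $r$th singular value at least $\lambda_g/2$. Rotate the rows so that the mean is supported on the first $r$ of them. Let $N'$ be the noise in those rows and $N''$ the noise in the others. There are at most $d$ columns, so second moment bounds give
\[
\|N'\|\lL\tau,\qquad\xi:=\|N''^\top N''-(n_g-r)\tau''^2I\|\lL\tau^2\sqrt{n_g}.
\]
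The matrix $Z_g^\top Z_g-(n_g-r)\tau''^2I+\xi I$ is positive semidefinite. Its $r$th eigenvalue is at least $(\lambda_g/2-\|N'\|)^2\ge\lambda_g^2/16$. Its compression to the orthogonal complement of $(I-P_g)S$ has norm at most $\|N'\|^2+2\xi$. Lemma~\ref{lem:eig} yields
\[
\|\hat P_g-P_{(I-P_g)S}\|\lL\tau n_g^{1/4}/\lambda_g\le\Lambda^{-C_0}.
\]
So $\hat P_g+P_g$ is a projector within $\eta$ of $P_{S_g}$, which implies $\frac12P_{S_g}\preceq\Sigma_g'\preceq3(P_{S_g}+\eta^2I)$. Hence $\Sigma_g'$ has profile $(I,\sR_g)$.

The identity matrix has profile $(I,0)$. By \eqref{eq:rules} and rescaling, $\Sigma_\star$ has profile $(I,\sR_\star)$, where $\sR_\star=(G+1)^{-1}\sum\sR_g$ and the sum is over incomplete $g\notin\mathcal F$. By \eqref{eq:rigid}, the profiles of the five matrices $\Sigma_0,\Sigma_\star,\Psi_1,\Psi_2,\Psi_3$ form a $\gamma$-rigid family with $\gamma=(2\kappa)^{-4}/(G+1)$.

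\medskip\noindent\textbf{Step 4: from five matrices to three.}
If $\sU_0\succeq(\gamma/2)I$, then $\Sigma_0$ is the matrix we need. Otherwise, by \eqref{eq:split}, the other four profiles $(\sU_i,\sR_i)$ satisfy $\sum_i\sR_i\succeq(\gamma/2)I$. Add $\Sigma_0$ to each of these four matrices. By \eqref{eq:rules}, the results have profiles $((\sU_i+\sU_0)/2,\ \sR_i/2)$, and
\[
\frac14\sum_i(\sU_i+\sU_0)\otimes\sR_i\succeq\frac\gamma8\Big(\sum_i\sU_i\otimes\sR_i+\sU_0\otimes I\Big)\succeq\gamma_1I,\qquad\gamma_1=\frac{\gamma^2}8.
\]
The family remains $\gamma_1$-rigid if we give $\Sigma_\star+\Sigma_0$ its larger profile $(I,\sR_\star/2)$.

Repeat this argument with $\sU$ and $\sR$ exchanged, and with parallel sums in place of sums. Either $\sR_\star\succeq\gamma_1I$, and $\Sigma_\star+\Sigma_0$ is the matrix we need, or $\tilde\Sigma_1,\tilde\Sigma_2,\tilde\Sigma_3$ have a $\gamma_2$-rigid family of profiles with $\gamma_2=\gamma_1^2/8$. In the latter case, Proposition~\ref{prop:three} and \eqref{eq:rules} give a two-level expression in these matrices with profile $(c\gamma_2^4I,c\gamma_2^4I)$. This proves \eqref{eq:init}.

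\medskip\noindent\textbf{Step 5: refinement.}
Put $e_k=\|H^{(k)}-H\|_F$. By \eqref{eq:init} and Lemma~\ref{lem:stable}(a), $\|x\|\le4\kappa\|(I-P_g)x\|$ for all $x\in\hat S$ and all $g$. Least squares is an orthogonal projection in $\|\cdot\|_\Omega$, so
\[
\|H^{(0)}-HP_{\hat S}\|_F\le4\kappa\|Y-HP_{\hat S}\|_\Omega\lL\eta.
\]
Thus $e_0\lL\eta$.

Suppose $e_k\le c\kappa^{-2}$ for a small constant $c$. Differentiating Lemma~\ref{lem:stable}(b) at $H^{(k)}$ gives $\|Z\|_F\le4\kappa\|Z\|_\Omega$ on $\T(H^{(k)})$. Lemma~\ref{lem:curv}, applied at $H^{(k)}$, gives $Z^*\in\T(H^{(k)})$ with $\|Z^*-H\|_F\le C\kappa e_k^2$. The least squares solution $\hat Z$ therefore satisfies
\[
\|\hat Z-Z^*\|_F\le4\kappa\|Y-Z^*\|_\Omega\le4\kappa(\epsilon+C\kappa e_k^2).
\]
Truncation to rank $r$ at most doubles the distance to $H$. Hence $e_{k+1}\le8\kappa\epsilon+C\kappa^2e_k^2\le8\kappa\epsilon+e_k/2$. The hypothesis on $e_k$ persists, and the final iterate is within $16\kappa\epsilon+\tau\lL\tau$ of $H$. It satisfies \eqref{eq:goal}. \qed

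\section{Proofs of Theorem~\ref{thm:hard} and Corollary~\ref{cor}}\label{app:lower}

Notation introduced in this section is local to it. We use the theorem of \citet{VV}: if a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying input of every Boolean circuit that has exactly one, then $\mathrm{NP}=\mathrm{RP}$. Fix such a circuit, built from NAND gates, and fix one input wire $v$. We show how to learn the value of $v$.

\subsection{From a Circuit to Four Matrices}

Give each wire $z$ two Boolean variables $z,\bar z$ and the equation $z+\bar z=1$. Give each gate $z=\mathrm{NAND}(x,y)$ four new variables and the equations
\[
w_{00}+w_{01}+w_{10}+w_{11}=1,\quad\bar x+w_{10}+w_{11}=1,\quad\bar y+w_{01}+w_{11}=1,\quad z+w_{11}=1.
\]
Add the equation $z=1$ for the output wire. Boolean solutions correspond bijectively to satisfying inputs, so there is exactly one.

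Let $m_0$ be the total number of occurrences of variables in these equations. Add $m-m_0$ dummy occurrences of $v$, where $m/m_0$ is a large constant chosen below, and index all occurrences by $[m]$. Let $\Pi$ be an $m\times m$ permutation matrix with one cycle through the occurrences of each variable. Let $\Gamma$ be block diagonal, with a block $\mathbf 1\mathbf 1^\top/k$ for each equation of $k\le4$ terms and the scalar block $2$ for each dummy. Define the $m\times2m$ matrices
\[
T_1=T_3=[\,I,\ I\,],\qquad T_2=[\,I,\ 2\Pi\,],\qquad T_4=[\,I-\Gamma,\ \Gamma\,].
\]
The next lemma is a well-conditioned version of the classical hardness of finding a common basis of three matroids.

\begin{lemma}\label{lem:basis}
Exactly one set $J\subset[2m]$ of size $m$ makes all four submatrices $(T_b)_{\cdot,J}$ invertible. It is $J^*=\{j+mx_j:j\in[m]\}$, where $x_j$ is the value of occurrence $j$ in the solution. The four inverses have norm at most $C$.
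\end{lemma}

\begin{proof}
Invertibility for $T_1$ means that $J=\{j+mx_j\}$ for some $x\in\{0,1\}^m$. In $T_2$, occurrence $j$ then selects the column $e_j$ if $x_j=0$ and $2\Pi e_j$ if $x_j=1$. These columns are independent exactly when $x$ is constant on each cycle. In that case they form a permutation matrix with some columns doubled.

In an equation block of $T_4$, occurrence $j$ selects $e_j-\mathbf 1/k$ if $x_j=0$ and $\mathbf 1/k$ if $x_j=1$. If no $x_j$ equals $1$, the columns sum to zero. If two do, a column is repeated. If exactly one does, the columns span $\R^k$. A dummy selects $-1$ or $2$. Only finitely many different blocks occur, so the inverses are bounded.
\end{proof}

\subsection{A Stable Core with Four Missing Blocks}

Let $D=\diag(2+j/(2m))_{j\in[2m]}$, and define the $4m\times2m$ matrices
\[
\iota_1=\binom I0,\qquad\iota_2=\binom0I,\qquad\iota_3=\binom II,\qquad\iota_4=\binom ID.
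\]
Their ranges form the standard encoding of an operator by four subspaces \citep{GP}. Any two of them, placed side by side, form a matrix with bounded inverse. The kernel of $T_b$ is the range of $K_b$, where
\[
K_1=K_3=\binom I{-I},\qquad K_2=\binom{2\Pi}{-I},\qquad K_4=\binom\Gamma{\Gamma-I}.
\]
All singular values of each $K_b$ lie in $[c,C]$.

The same is true of the square matrix $\mathcal K=[\iota_1K_1,\dots,\iota_4K_4]$. To see this, write $\mathcal Ky=(u,u')$, so that
\[
u=K_1y_1+K_1y_3+K_4y_4,\qquad u'=K_2y_2+K_1y_3+DK_4y_4.
\]
Then $T_1u=(2\Gamma-I)y_4$ and $T_2u'=(I-2\Pi)y_3+T_2DK_4y_4$. Both $2\Gamma-I$ and $I-2\Pi$ have smallest singular value at least $1$. This bounds $y_4$, then $y_3$, and then $y_1$ and $y_2$, by $C\|\mathcal Ky\|$.

For right inverses $R=(R_1,\dots,R_4)$, meaning $T_bR_b=I$, put
\[
H(R)=\mathcal K^{-1}[\iota_1R_1,\dots,\iota_4R_4]\in\R^{4m\times4m}.
\]
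The other right inverses of $T_b$ are the matrices $R_b+K_bM$ with $M\in\R^{m\times m}$. Such a replacement adds $M$ to the $b$th diagonal block of $H(R)$ and changes nothing else. Therefore \emph{the matrices $H(R)$ are exactly the completions of one matrix whose four diagonal blocks are missing}. Its observed blocks are rational, and can be computed in polynomial time from any choice of $R$.

Let $L$ be the coordinate subspace of $\R^{2m}$ indexed by $J^*$. Let $R_b^*$ be the right inverse of $T_b$ with range $L$, and put $H^*=H(R^*)$ and $r=2m$. Since $DL=L$, we have
\[
\col(H^*)=\mathcal K^{-1}(L\oplus L),\qquad\rank H^*=r,\qquad c\le\sigma_r(H^*)\le\|H^*\|\le C.
\]
Since $R_b^*T_b$ is the identity on $L$, we also have
\begin{equation}\label{eq:id}
I-R_b^*T_b=(I-R_b^*T_b)(I-P_L).
\end{equation}

\begin{lemma}\label{lem:core}
(a) Any three row blocks of $H^*$, and any three column blocks, have $r$th singular value at least $c$.

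(b) If $\rank H'\le r$ and $\|H'\|\le C'$, then $\|H'-H^*\|_F\le Cm^{3/2}\|H'-H^*\|_\Omega$, where $C$ depends only on $C'$.
\end{lemma}

\begin{proof}
(a) Two column blocks already suffice, because $[\iota_b,\iota_{b'}]$ has a bounded inverse and $\sigma_m(R_b^*)\ge1/\|T_b\|$. For rows, let $y\in\col(H^*)$, so that $\sum_b\iota_bK_by_b\in L\oplus L$. Apply $I-P_{L\oplus L}$ and use $P_{L\oplus L}\iota_g=\iota_gP_L$. This gives $\|(I-P_L)K_gy_g\|\le C\sum_{b\ne g}\|y_b\|$. Since $T_gK_g=0$, \eqref{eq:id} gives $\|K_gy_g\|\le C\|(I-P_L)K_gy_g\|$. Thus any three blocks of $y$ control the fourth.

(b) Put $\delta=\|H'-H^*\|_\Omega$. We always have $\|H'-H^*\|_F\le C\sqrt m$, so we may assume $\delta\le c/m$ for a small $c$. Correcting the observed blocks of $H'$ gives a completion $H(R)$ with $\|H(R)-H'\|_F=\delta$. The singular values of each $R_b$ then lie in $[c,C]$. Let $Q_b$ be the projector onto $\col(R_b)$.

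The matrix
\[
\mathcal KH(R)=\begin{pmatrix}R_1&0&R_3&R_4\\0&R_2&R_3&DR_4\end{pmatrix}
\]
is within Frobenius distance $C\delta$ of a matrix of rank at most $2m$. After column operations of bounded norm, so is
\[
\begin{pmatrix}R_1&0&(I-Q_1)R_3&(I-Q_1)R_4\\0&R_2&(I-Q_2)R_3&(I-Q_2)DR_4\end{pmatrix}.
\]
The left and right halves of this matrix have orthogonal ranges, so its singular values are those of the two halves together. The left half contributes $2m$ values, each at least a constant and hence larger than $C\delta$. By the Eckart--Young theorem, these are the top $2m$, and the right half has Frobenius norm at most $C\delta$.

All the $Q_b$ have rank $m$. It follows that $\|Q_b-Q_4\|_F\le C\delta$ for every $b$, and that $\|(I-Q_4)DQ_4\|_F\le C\delta$. As $D$ is symmetric, $\|DQ_4-Q_4D\|_F\le C\delta$. The diagonal entries of $D$ are at least $1/(2m)$ apart, so the off-diagonal part of $Q_4$ has Frobenius norm at most $Cm\delta$. By the Hoffman--Wielandt inequality, the diagonal of $Q_4$ is within $Cm\delta$ of the indicator of a set $J$ of size $m$. Writing $Q_J$ for the corresponding coordinate projector, we get
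\[
\|(I-Q_J)R_b\|_F\le Cm\delta\quad\text{for every }b.
\]
Then $\|T_bQ_JR_b-I\|<1$, so each $(T_b)_{\cdot,J}$ is invertible. Lemma~\ref{lem:basis} forces $J=J^*$. Finally, \eqref{eq:id} shows that $R_b-R_b^*=(I-R_b^*T_b)(I-P_L)R_b$ has Frobenius norm at most $Cm\delta$. Hence $\|H'-H^*\|_F\le Cm\delta$.
\end{proof}

\subsection{Padding and Adding Local Signals}

Let $H^\circ=c_0H^*$, where $c_0>0$ is a universal rational constant such that $\|H^\circ\|\le1/2$. Place $H^\circ$ on the first $m$ subjects of groups $1,\dots,4$ and the first $m$ features of blocks $1,\dots,4$. Call these the core rows and columns. Fill the remaining entries with zeros to obtain $A^\circ\in\R^{n\times p}$.

\emph{The matrix $A^\circ$ is $Cr^2$-stable.} Let $A'$ be as in Definition~\ref{def:stable}, and put $\delta=\|A'-A^\circ\|_\Omega$. Since $\|A'-A^\circ\|_F\le3\sqrt r$, we may assume $\delta\le cr^{-3/2}$. By Lemma~\ref{lem:core}(b), the core $H'$ of $A'$ is within $Cr^{3/2}\delta$ of $H^\circ$, so it inherits the property in Lemma~\ref{lem:core}(a). In particular, $H'$ has rank $r$. Every non-core row of $A'$ is thus a combination of the core rows with a coefficient vector $y\in\col(H')$. The row has norm at most $2\|y\|$. It is observed on at least three core blocks, so its observed part has norm at least $c\|y\|$. The non-core rows therefore have total Frobenius norm at most $C\delta$. The same holds for the non-core columns, which proves the claim.

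Factor $A^\circ=UV^\top$, where $U$ and $V$ have $r$ columns, vanish off the core, and have singular values in $[c,1]$. Let $\Xi\in\R^{n\times r}$ and $\Upsilon\in\R^{p\times r}$ vanish on the core. Off the core, let their entries be independent centered Gaussians with standard deviations $s=\frac14\tau(nr)^{-1/4}$ and $s'=\frac14\tau(pr)^{-1/4}$, respectively. Put
\[
A=(U+\Xi)(V+\Upsilon)^\top.
\]

\begin{lemma}\label{lem:hide}
Let $c_*$ be small enough and $r\to\infty$. With probability $1-o(1)$, we have $A\in\mathcal H_r$ and $\|A-A^\circ\|_F=o(r^{-6})$. The total variation distance between the observed parts of $A+E$ and $A^\circ+E$ is at most $1/32+o(1)$.
\end{lemma}

\begin{proof}
The singular values of a standard Gaussian $k\times r$ matrix are $(1+o_P(1))\sqrt k$ when $k/r\to\infty$. So with probability $1-o(1)$,
\[
\|A-A^\circ\|_F\le C\sqrt r\,\tau(n^{1/4}+p^{1/4})\le Cr^{-13/2}.
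\]
By Lemma~\ref{lem:stable}(c), $A$ is then $r^3$-stable for large $r$, and $\sigma_r(A)\ge c$. The observed part of group $g$ contains the non-core rows of $\Xi_{\gU_g}V^\top$, restricted to three core blocks. Lemma~\ref{lem:core}(a) gives $\lambda_g\ge cs\sqrt{n/G}$, and likewise $\lambda_b'\ge cs'\sqrt{p/B}$. This is \eqref{eq:weak}.

For the last claim, first remove the term $\Xi\Upsilon^\top$ from $A$. Shifting the mean by $M$ costs at most $\|M\|_F/(2\tau)$ in total variation. The removal therefore costs at most $ss'\sqrt{npr}/(2\tau)\le\tau(np)^{1/4}=o(1)$.

The two laws now differ only in the non-core rows restricted to core columns, and in the non-core columns restricted to core rows. These vectors are independent of each other and of all other entries. Each such row has law $N(0,\tau^2(I+M))$ in place of $N(0,\tau^2I)$, where $M\succeq0$ has rank at most $r$ and norm at most $s^2/\tau^2$. Its Kullback--Leibler divergence is
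\[
\tfrac12\{\tr M-\log\det(I+M)\}\le\tfrac14\|M\|_F^2\le\frac{rs^4}{4\tau^4}=\frac{2^{-10}}n.
\]
The columns are treated in the same way, so the total divergence is at most $2^{-9}$. Pinsker's inequality gives $1/32$.
\end{proof}

\subsection{Decoding}

For subspaces of dimension $r$, put $\rho(S,S')=\|P_S-P_{S'}\|_F/\sqrt{2r}$. This is a metric, and $\|\Delta\widehat\Theta\|_F/\|\Theta\|_F=\rho(\col\widehat\Theta,\col A)$. If $\widehat\Theta$ has lower rank, we first enlarge its column space to dimension $r$, which does not increase the loss.

Suppose that an estimator as in Theorem~\ref{thm:hard} exists. Run it on the observed part of $A^\circ+E$. The rounded data can be sampled in polynomial time from the circuit alone, up to exponentially small total variation error. By Lemma~\ref{lem:hide}, with probability at least $2/3-1/32-o(1)\ge0.6$,
\[
\rho(\col\widehat\Theta,\col A^\circ)\le c_*+o(1)\le2c_*.
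\]

For $t\in\{0,1\}$, let $L_t$ be the span of $\{e_{j+mt}:j\in[m]\}$. Let $S_t=\mathcal K^{-1}(L_t\oplus L_t)$, embedded in the core rows. Both subspaces are computable from the circuit. Since $L_0\perp L_1$ and $\mathcal K$ has bounded condition number, $\rho(S_0,S_1)\ge c_1$ for a universal $c_1>0$.

If $v$ has value $t$, the dummy occurrences show that $\col A^\circ$ and $S_t$ share a subspace of dimension $2(m-m_0)$. Hence $\rho(\col A^\circ,S_t)\le\sqrt{m_0/m}$. Choose $m/m_0\ge64/c_1^2$, large enough for the estimates above, and choose $c_*\le c_1/8$. With probability at least $0.6$, the output is then within $3c_1/8$ of $S_t$, and so is closer to $S_t$ than to $S_{1-t}$. Comparing the two distances requires only rational linear algebra.

We repeat with fresh noise, take a majority vote, and do this for every input wire. This finds the satisfying input in randomized polynomial time, so $\mathrm{NP}=\mathrm{RP}$. \qed

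\subsection{Proof of Corollary~\ref{cor}}

Take $\kappa=n^\varepsilon$ and $\Lambda=n^{3\varepsilon}$. Then \eqref{eq:cond} holds for small $\varepsilon$ and large $n$. Lemma~\ref{lem:stable}(a) gives $\sigma_r(\Phi_{\gV_{(g)}})\ge\kappa^{-2}n^{-1/2}$ and $\sigma_r(\Theta_{\gU_{(b)}})\ge\kappa^{-1}n^{1/2}$. The first bound yields $\mathcal E_*\le\kappa^2n^{-1/2}\|\Theta\|_F$, so (a) follows from Theorem~\ref{thm:ls}.

Combined with \eqref{eq:ab}, the two bounds give $\lambda_g\ge\kappa^{-2}\tau n^{(1+\alpha)/2}$ and $\lambda_b'\ge\kappa^{-1}\tau n^{(1+\beta)/2}$. If $\max(\alpha,\beta)>-1/2$, one of these exponents exceeds $1/4$. Theorem~\ref{thm:sp} then gives (b) for small $\varepsilon$.

For (c), apply Theorem~\ref{thm:hard} with $n=p=GBr^k$. Since $\|\Phi\|\le n^{-1/2}$ and $\|\Theta\|=n^{1/2}$, \eqref{eq:weak} implies that $\sigma_r^2(\Theta_{\gU_g})$ and $\sigma_r^2(\Phi_{\gV_b}/\tau)$ are at least $c_*^2(nr)^{-1/2}$. For a large fixed $k$ and all large $r$, this exceeds $n^{\max(\alpha,\beta)}$, and $r^3\le n^\varepsilon$. The class therefore contains $\mathcal H_r$. \qed

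\end{document}
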